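# A Short Proof of Broyden's Convergence Criteria for Successive Over-Relaxation

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider $n$ real linear equations

$$Mx=c, \tag{1.1}$$

where $M$ is non-singular and has no zero on its diagonal. Dividing each equation by its diagonal coefficient gives

$$Ax=b,\qquad A=DM,\qquad b=Dc, \tag{1.2}$$

with $D$ diagonal. Let $L$ and $U$ be the strictly lower and strictly upper triangular parts of $A$, and write

$$A=L+V,\qquad V=I+U. \tag{1.3}$$

The notation $S>0$ (or $S\ge 0$) means that $S$ is symmetric and positive definite (or semidefinite), and $|y|$ is the Euclidean length of $y$.

Broyden [1] gave two sufficient conditions for the convergence of successive over-relaxation (SOR) which, unlike that of Ostrowski [4], do not require symmetry. He deduced that SOR converges for all small positive $\omega$ if $A+A^T>0$, and for $\omega=1$ if $(I+L^T)(I+L)-U^TU>0$. Later treatments of non-symmetric splittings include [3] and [7]. The closest is [7], which obtains the two conditions in a general form, using Stein's theorem [5] and the spectral radius.

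This note proves Broyden's results by squaring the two sides of the equation that defines the method and summing over the steps. The iteration matrix is never formed, and no eigenvalues or congruence transformations are needed. When $A+A^T>0$ the proof also gives an explicit interval for $\omega$. The summation device is classical, and Sections 5 and 6 say what is gained and what is borrowed.

**2. The SOR Method.** For a real parameter $\omega$, the iterates satisfy

$$x_{i+1}+\omega Lx_{i+1}=x_i-\omega Vx_i+\omega b.$$

The solution $x$ satisfies the same relation. The errors $e_i=x_i-x$ therefore obey

$$Ke_{i+1}=Ne_i,\qquad K=I+\omega L,\qquad N=I-\omega V. \tag{2.1}$$

Here $K$ is unit triangular, and so non-singular. The method is said to converge if $e_i\to0$ for every $x_0$.

One elementary fact will be used. If $G>0$, there is a constant $\gamma>0$ such that

$$\gamma|y|^2\le y^TGy\quad\text{for all }y. \tag{2.2}$$

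To see this, let $u_j$ be the $j$th column of $G^{-1}$. The $j$th component of $y$ is $u_j^TGy$, and by Cauchy's inequality its square is at most $(u_j^TGu_j)(y^TGy)$. Summing over $j$ gives (2.2).

THEOREM 1. *Let $K$, $N$, $S$ be real $n\times n$ matrices with $S\ge0$ and*

$$G=K^TSK-N^TSN>0.$$

*Then every sequence satisfying $Ky_{i+1}=Ny_i$ tends to zero.*

*Proof.* Put $f_i=(Ky_i)^TS(Ky_i)\ge0$. The recurrence gives $f_{i+1}=(Ny_i)^TS(Ny_i)$, so that

$$f_i-f_{i+1}=y_i^TGy_i. \tag{2.3}$$

Summing and using (2.2) gives $\gamma\sum_i|y_i|^2\le f_0$. Hence $y_i\to0$. ∎

COROLLARY. *Suppose instead that $S>0$, that $K$ is non-singular, and that $G$ is negative semidefinite. Then no such sequence with $y_0\neq0$ tends to zero.*

*Proof.* By (2.3), $f_i\ge f_0>0$ for all $i$. ∎

For $K=I$ and $N=I-B$ we have $G=B^TS+SB-B^TSB$, and these two statements contain Theorem 1 of [1] and its corollary. For the matrices (2.1) we have $N=K-\omega A$, and so

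$$G=\omega\,[A^TSK+K^TSA-\omega A^TSA]. \tag{2.4}$$

Thus Broyden's general criterion for SOR, [1, (2.8)], is the hypothesis of Theorem 1 as it stands.

**3. Symmetric Matrices.** This section recovers Ostrowski's criterion and is not needed for the next. Suppose that $M>0$, so that $D>0$. Following [1], take $S=D^{-1}M^{-1}D^{-1}>0$. Then $SA=D^{-1}$ and $A^TSA=M$. Since $D^{-1}L$ is the strictly lower triangular part of $M$, we also have $D^{-1}L+L^TD^{-1}=M-D^{-1}$. Hence (2.4) becomes

$$G=\omega\,[2D^{-1}+\omega(M-D^{-1})-\omega M]=\omega(2-\omega)D^{-1}. \tag{3.1}$$

By Theorem 1, SOR converges for $0<\omega<2$. By the corollary, for any other real $\omega$ the iterates fail to approach $x$ unless $x_0=x$.

**4. Non-Symmetric Matrices.** Multiplying out $K=I+\omega L$ and $N=I-\omega V$ gives

$$G_1=KK^T-NN^T=\omega(A+A^T)-\omega^2(VV^T-LL^T), \tag{4.1}$$

$$G_2=K^TK-N^TN=\omega(A+A^T)-\omega^2(V^TV-L^TL). \tag{4.2}$$

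Broyden's conditions, which bear the same numbers in [1], are $G_1>0$ and $G_2>0$. His main result is the following theorem, apart from the explicit bound in (b).

THEOREM 2. *Let $A$ be real and non-singular, with unit diagonal.*

(a) *SOR converges if $G_1>0$ or $G_2>0$.*

(b) *Suppose that $A+A^T>0$. Let $\mu>0$ satisfy $y^TAy\ge\mu|y|^2$ for all $y$, and let $\beta$ satisfy $|Vy|\le\beta|y|$ and $|V^Ty|\le\beta|y|$ for all $y$. Then both conditions in* (a) *hold, and SOR converges, whenever*

$$0<\omega<2\mu/\beta^2. \tag{4.3}$$

(c) *SOR converges for $\omega=1$ if $(I+L)(I+L^T)-UU^T>0$ or $(I+L^T)(I+L)-U^TU>0$.*

(Such a $\mu$ exists by (2.2), and $\beta$ may be the spectral or the Frobenius norm of $V$.)

*Proof.* (a) If $G_2>0$, apply Theorem 1 to (2.1) with $S=I$.

If $G_1>0$, choose any $z_0$ and define $z_j$ by $K^Tz_{j+1}=N^Tz_j$. Theorem 1, applied to $K^T$ and $N^T$ with $S=I$, gives $z_j\to0$. Now

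$$z_j^TKe_{i+1}=z_j^TNe_i=z_{j+1}^TKe_i ,$$

and $i$ applications of this give $z_0^TKe_i=z_i^TKe_0\to0$. Since $z_0^TK$ is an arbitrary row vector, $e_i\to0$.

(b) By (4.2),

$$y^TG_2y=2\omega\,y^TAy-\omega^2|Vy|^2+\omega^2|Ly|^2\ge\omega(2\mu-\omega\beta^2)|y|^2 .$$

The same estimate holds for $G_1$, with $V^T$ and $L^T$ in place of $V$ and $L$.

(c) When $\omega=1$ we have $N=-U$, and the two matrices named are $G_1$ and $G_2$. ∎

It remains to account for one rearrangement in [1]. Put $P=(I+L^T)(I+L)-U^TU$ and $Q=V^TV-L^TL$. Then $P+Q=A+A^T$, and

$$G_2=\omega P-\omega(\omega-1)Q=\omega\,[(1-\omega)(A+A^T)+\omega P]. \tag{4.4}$$

Formula (4.3) of [1] has $\omega^2P$ in place of the first term $\omega P$. This must be a misprint: for $A=I$ it would assert convergence for every $\omega>0$, whereas $e_{i+1}=(1-\omega)e_i$. The two expressions agree at $\omega=1$, the only value at which the formula is used there.

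**5. Conclusions.** Both of Broyden's classes of matrices come from a single difference of squares, $|Ky|^2-|Ny|^2$. By (4.4), as $\omega$ goes from $0$ to $1$ the matrix $G_2/\omega$ moves along the line segment from $A+A^T$ to $P$. Each class consists of the matrices for which one end of this segment is positive definite.

The constant $2$ in (4.3) cannot be increased, as $A=I$ shows. The bound need not, however, exhaust the range allowed by (a). For the first example of [1],

$$A=\begin{bmatrix}1&-2\\3&1\end{bmatrix},\qquad G_2=\omega\begin{bmatrix}2+8\omega&1+2\omega\\1+2\omega&2-5\omega\end{bmatrix}.$$

Here $\mu=\tfrac12$ and $\beta=1+\sqrt2$ give the interval $0<\omega<3-2\sqrt2\approx0.17$, while $G_2$ is still positive definite at $\omega=\tfrac14$.

The proof may be compared with three others.

(i) The argument of [1] derives a recurrence for the residuals and bounds two quadratic forms by extreme eigenvalues. It then removes inverses by a congruence lemma, makes two different choices of $S$, and appeals to a perturbation theorem for small $\omega$. Here the recurrence is the definition of the method, $S=I$ serves for both conditions, and small $\omega$ is settled by discarding a square.

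(ii) Theorem 3.1 of [7], specialized to one splitting, covers $G_2>0$ by a congruence followed by Stein's theorem. It covers $G_1>0$, in the equivalent form $\|K^{-1}N\|_2<1$, by bounding the spectral radius.

(iii) The shortest other argument known to me is the standard one with a complex eigenvector. If $Nv=\lambda Kv$ with $v\ne0$ and $G_2>0$, then $|\lambda|=|Nv|/|Kv|<1$, and left eigenvectors deal with $G_1$. To finish, one needs the theorem that a matrix whose eigenvalues lie inside the unit circle has powers tending to zero. That theorem is usually proved from the Jordan or Schur form, and its proof is longer than those of Theorems 1 and 2(a) together.

The present proof uses only Cauchy's inequality and the fact that the terms of a convergent series tend to zero. This is the sense in which it is simpler. For a reader who takes the spectral radius theorem for granted, (iii) is about as brief, and no saving in length over it is claimed.

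**6. Acknowledgments.** The criteria, the choice of $S$ in Section 3 and the example are Broyden's [1]. The case $K=I$, $S>0$ of Theorem 1 is the sufficiency half of Stein's theorem [5], and its extension to pairs of matrices belongs to the theory of generalized Lyapunov equations; see [6]. Summing the decrements of a Lyapunov function and pairing a recurrence with its adjoint are both standard devices, so neither Theorem 1 nor its method of proof is claimed as new.

The condition $K^TK-N^TN>0$ for a general splitting is attributed to J.-Y. Yuan in [7, Theorem 2.5]. The use of $\|K^{-1}N\|_2<1$ for shifted triangular splittings is attributed to Hadjidimos and Yeyios in [7, Remark 3.2]. The bound (4.3) has the form of a familiar step-length restriction for forward–backward splitting, a method studied in [2] when only the sum of the two operators is monotone. The contribution of this note is the direct, self-contained derivation of Broyden's criteria from (2.1).

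&nbsp;

1. C. G. Broyden, "On convergence criteria for the method of successive over-relaxation," *Math. Comp.*, v. 18, 1964, p. 136–141.
2. P. Giselsson & W. M. Moursi, "On compositions of special cases of Lipschitz continuous operators," arXiv:1912.13165.
3. J. M. Ortega & R. J. Plemmons, "Extensions of the Ostrowski–Reich theorem for SOR iterations," *Linear Algebra Appl.*, v. 28, 1979, p. 177–191.
4. A. M. Ostrowski, "On the linear iteration procedures for symmetric matrices," *Rend. Mat. e Appl.* (5), v. 14, 1954, p. 140–163.
5. P. Stein, "Some general theorems on iterants," *J. Res. Nat. Bur. Standards*, v. 48, 1952, p. 82–83.
6. T. Stykel, "Stability and inertia theorems for generalized Lyapunov equations," *Linear Algebra Appl.*, v. 355, 2002, p. 297–314.
7. C.-Y. Zhang, S. Luo & Y. Zhu, "On parallel multisplitting methods for non-Hermitian positive definite linear systems," arXiv:1410.3197.
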